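\documentclass[12pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\myspan}{span}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{lemma*}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

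\title{Interpolation with coupled separable matrix-valued kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the interpolation of vector-valued functions with separable kernels
$k=\sum_i k_iQ_i$. Wittwar, Santin and Haasdonk showed that the squared power-function of $k$
is a weighted sum of the squared power-functions of the scalar-valued kernels $k_i$ if the
matrices $Q_i$ are uncoupled, and that in general no multiple of this sum is an upper bound.
We determine exactly when a multiple of the sum is an upper bound for all data given by
finite linear combinations of point values. The criterion is one rank equation, which involves
only the matrices and the inclusions between the spaces of the $k_i$. For nested spaces it holds
for arbitrary positive semi-definite matrices. We find the worst relative deviation from the sum
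up to a constant factor, and show that for Mat\'ern kernels it tends to zero with the fill
distance. For anisotropic Gaussians that violate the criterion, the deviation grows exponentially
in the number of suitably placed interpolation points. Finally, we obtain a bound for every bounded
separable kernel by adding centers in proportion to its rank defect.
\end{abstract}

\section{Introduction}\label{sec:intro}

Matrix-valued kernels allow an approximant of a vector-valued function to exploit relations between
its components. A common choice, known in geostatistics as the linear model of coregionalization
(see \cite{ARL}), is a separable kernel
\begin{equation}\label{eq:k}
 k(x,y)=\sum_{i=1}^p k_i(x,y)Q_i
\end{equation}
with scalar-valued positive definite kernels $k_i$ and positive semi-definite matrices
$Q_i\in\R^{m\times m}$. The error of interpolation on a set $X$, at a point $x$ and in a direction
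$\alpha\in\R^m$, is governed by the power-function $\cP_X^\alpha(x)$ of $k$. Much is known about the
power-functions $\cP_{i,X}$ of the $k_i$ (see \cite{Wendland}), so one would like to replace
$\cP_X^\alpha(x)$ by
\[
 \cS_X^\alpha(x):=\Big(\sum_{i=1}^p\cP_{i,X}(x)^2\,\alpha^TQ_i\alpha\Big)^{1/2}.
\]
The main result of Wittwar, Santin and Haasdonk \cite[Lemmas 3.13--3.15]{WSH} states that
$\cS\le\cP$ always holds, with equality if the decomposition is \emph{uncoupled}, that is, if
$\rank\sum_iQ_i=\sum_i\rank Q_i$. They also show by an example that a reverse inequality
$\cP\le C\cS$ can fail \cite[Example 3.16]{WSH}. Uncoupledness is restrictive. It allows at most
$m$ nonzero terms, and only one if some $Q_i$ is invertible.

We characterize the decompositions that admit the reverse inequality. Let $\cH_i$ be the
reproducing kernel Hilbert space (RKHS) of $k_i$, list larger spaces first, and let $B_i$ be the sum
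of the $Q_j$ with $j<i$ and $\cH_i\subset\cH_j$. Our main result, Theorem~\ref{thm:main}, says that
$\cP\le C\cS$ holds uniformly, with finite linear combinations of point values as data and as
targets, if and only if
\begin{equation}\label{eq:star}
 \rank\Big(\sum_{i=1}^pQ_i\Big)=\sum_{i=1}^p\big(\rank(Q_i+B_i)-\rank B_i\big).
\end{equation}
The constant is explicit and equals $1$ in the uncoupled case. No assumption is made on the domain,
on the smoothness of the kernels or on the position of the centers. For Gaussian and for polynomial
kernels, \eqref{eq:star} is necessary even for ordinary interpolation at points.

Related work in statistics includes the case $p=1$ \cite{HC} and conditions on the noise under which
latent processes with linearly independent mixing vectors decouple \cite{Bruinsma,Truffinet}.
For coupled Sobolev kernels, Abboud et al.\ \cite[Theorem 3]{Abboud} state a fill distance bound that
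has the rate of the roughest kernel in every direction. Their argument bounds the power-function of a
sum by the sum of the power-functions, which the example in \cite{WSH} rules out for general kernels.
Theorem~\ref{thm:main} supplies an inequality of this kind, with a constant, in their setting.
Our asymptotic result uses the compact perturbation idea from the theory of misspecified kriging due
to Stein \cite{Stein} and to Kirchner and Bolin \cite{KB}. Our result on additional centers is an
application of a recent subset selection theorem of Neumayer and Ullrich \cite{NU}.

Section~\ref{sec:rkhs} fixes the notation and gives a formula for $\cP^2-\cS^2$.
Section~\ref{sec:weak} contains the characterization, followed by the results on point data and on
additional centers. Two examples are worked out in Section~\ref{sec:examples}, and
Section~\ref{sec:conclusion} concludes. An estimate for scalar-valued Gaussians is proved in the
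appendix.

\section{Reproducing kernel Hilbert spaces and power-functions}\label{sec:rkhs}

Throughout, $\Omega$ is a nonempty set and $k$ is given by \eqref{eq:k}. The kernels
$k_i:\Omega\times\Omega\to\R$ are nonzero and have positive semi-definite Gramian matrices, and
$Q_i\succeq0$. We write $\cH$ for the RKHS of $k$ and $R_i=R(Q_i)$ for the range of $Q_i$. The norms
of $\cH_i$ and of $\cH_i^m$ are both denoted by $\|\cdot\|_i$, and $|\cdot|$ is the Euclidean norm.
If $\cH_i\subset\cH_j$, the inclusion is bounded by the closed graph theorem, and $c_{ij}$ denotes its
norm. The range of a sum of positive semi-definite matrices is the sum of their ranges. Hence the space
\[
 D:=\Big\{(r_1,\dots,r_p)\in R_1\times\dots\times R_p \;\Big|\; \sum_i r_i=0\Big\}
\]
has dimension $\nu:=\sum_i\rank Q_i-\rank\sum_iQ_i$. We call $\nu$ the \emph{rank defect}. It
vanishes exactly for uncoupled decompositions.

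For a linear space $H$ of scalar-valued functions and a subspace $U\subset\R^m$, put
$H\otimes U:=\myspan\{fu\mid f\in H,\ u\in U\}$. Consider the Hilbert space and the map
\[
 \cE:=\prod_{i=1}^p\cH_i\otimes R_i,\qquad \|g\|^2:=\sum_i\|g_i\|_i^2,\qquad
 Tg:=\sum_iQ_i^{1/2}g_i .
\]
The functional $g\mapsto\alpha^T(Tg)(x)$ has the representer $(k_i(\cdot,x)Q_i^{1/2}\alpha)_i$, and
these representers form a feature map for $k$. The standard description of an RKHS by a feature map
(see \cite{Aronszajn,CDT}) gives
\begin{equation}\label{eq:H}
 \cH=T\cE=\sum_i\cH_i\otimes R_i,\qquad \|f\|_{\cH}=\min\{\|g\|\mid Tg=f\}.
\end{equation}

Let $V:=\myspan\{\delta_x\mid x\in\Omega\}$. Functionals in $V$ act on vector-valued functions
componentwise. For a subspace $W\subset V$ we write $Wf=0$ if $\mu(f)=0$ for all $\mu\in W$.

\begin{definition}[Power-functions]
For a subspace $W\subset V$, $\lambda\in V$ and $\alpha\in\R^m$ let
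\begin{align*}
 \cP_W^\alpha(\lambda)&:=\sup\{|\alpha^T\lambda(f)|\mid f\in\cH,\ \|f\|_\cH\le1,\ Wf=0\},\\
 \cP_{i,W}(\lambda)&:=\sup\{|\lambda(f)|\mid f\in\cH_i,\ \|f\|_i\le1,\ Wf=0\},\\
 \cS_W^\alpha(\lambda)&:=\Big(\sum_i\cP_{i,W}(\lambda)^2\,\alpha^TQ_i\alpha\Big)^{1/2}.
\end{align*}
If $W=\myspan\{\delta_y\mid y\in X\}$ for a finite set $X$ and $\lambda=\delta_x$, we speak of
\emph{point data} and write $X$ and $x$ in place of $W$ and $\lambda$.
\end{definition}

This is the power-function of \cite[Definition 2.8]{WSH} for the space spanned by the representers
of the data. In particular, the kernel interpolant $s_f$ of $f\in\cH$ on $X$ satisfies
$|\alpha^T(f-s_f)(x)|\le\cP_X^\alpha(x)\|f\|_\cH$.

The number $\cP_{i,W}(\lambda)$ is the distance from $\lambda$ to $W$ in the dual space $\cH_i'$.
All three quantities are non-increasing in $W$, and therefore
\begin{equation}\label{eq:inf}
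 \cS_W^\alpha(\lambda)=\inf\{\cS_{W'}^\alpha(\lambda)\mid W'\subset W,\ \dim W'<\infty\}.
\end{equation}
For finite dimensional $W$, let $\cN_i\subset\cH_i$ consist of the representers of the functionals in
$W$, and let $\Pi_i$ be the orthogonal projection of $\cH_i$ onto $\cN_i$. Thus
$\cN_i^\perp=\{f\in\cH_i\mid Wf=0\}$.

\begin{lemma}[Formula for the excess]\label{lem:excess}
Let $\dim W<\infty$, and put
\[
 \cE_W:=\{g\in\cE\mid W(Tg)=0\},\qquad \cD_W:=\cE_W\cap\prod_i\cN_i\otimes R_i .
\]
Then $\dim\cD_W\le\nu\dim W$. The representer of $g\mapsto\alpha^T\lambda(Tg)$ in $\cE_W$ has norm
$\cP_W^\alpha(\lambda)$ and distance $\cS_W^\alpha(\lambda)$ from $\cD_W$. In particular,
\begin{equation}\label{eq:excess}
 \cP_W^\alpha(\lambda)^2=\cS_W^\alpha(\lambda)^2+
 \sup_{g\in\cD_W,\ \|g\|\le1}|\alpha^T\lambda(Tg)|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The claim on the norm follows from \eqref{eq:H}. The space $\cE_W$ contains
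$\cZ:=\prod_i\cN_i^\perp\otimes R_i$, whose orthogonal complement in $\cE$ is
$\prod_i\cN_i\otimes R_i$. So $\cE_W$ is the orthogonal sum of $\cZ$ and $\cD_W$. On $\cZ$ the
functional is represented by $(w_iQ_i^{1/2}\alpha)_i$, where $w_i$ represents $\lambda$ on
$\cN_i^\perp$. This element has norm $\cS_W^\alpha(\lambda)$, which gives the distance and
\eqref{eq:excess}.

Every $g\in\cD_W$ defines a linear map $W\to D$ by $\mu\mapsto(Q_i^{1/2}\mu(g_i))_i$. If this map
vanishes, then $Wg_i=0$, because $Q_i^{1/2}$ is injective on $R_i$. The components of $g_i$ then lie
in $\cN_i\cap\cN_i^\perp$, so $g=0$. This proves the bound on the dimension.
\end{proof}

Both the lower bound and the identity of \cite{WSH} can be read off from \eqref{eq:excess}. Under
mild assumptions the identity does not extend to any coupled decomposition, so a constant in the
reverse inequality is unavoidable.

\begin{corollary}[Equality forces uncoupledness]\label{cor:equality}
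Let $\Omega$ be a connected topological space. Let the $k_i$ be continuous and pairwise
non-proportional, with $k_i(x,x)>0$ for all $x$. If $\cP^\alpha_{\{y\}}(x)=\cS^\alpha_{\{y\}}(x)$ for
all $x,y\in\Omega$ and $\alpha\in\R^m$, then the decomposition is uncoupled.
\end{corollary}

\begin{proof}
Otherwise choose a nonzero $r\in D$ whose support $I=\{i\mid r_i\ne0\}$ is minimal. It has at least
two elements. Put $b_i(x,y):=k_i(x,y)/k_i(y,y)$. With $Q_i^+$ denoting the pseudo inverse,
$(b_i(\cdot,y)(Q_i^+)^{1/2}r_i)_i$ belongs to $\cD_{\{y\}}$, so \eqref{eq:excess} gives
$\sum_ib_i(x,y)r_i=0$. For $j\in I$ the tuple $((b_i(x,y)-b_j(x,y))r_i)_i$ thus lies in $D$. It has
smaller support than $r$ and hence is zero. For distinct $i,j\in I$ we obtain
$k_i(x,y)=\phi(y)k_j(x,y)$ with $\phi(y)=k_i(y,y)/k_j(y,y)$. By symmetry, $\phi(x)=\phi(y)$ whenever
$k_j(x,y)\neq0$. So $\phi$ is locally constant, hence constant, which is a contradiction.
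\end{proof}

\section{Weakly uncoupled separable kernels}\label{sec:weak}

From now on the terms are numbered such that $\cH_i\subsetneq\cH_j$ implies $j<i$. We put
\[
 J(i):=\{j<i\mid\cH_i\subset\cH_j\},\qquad B_i:=\sum_{j\in J(i)}Q_j .
\]

\begin{definition}[Weakly uncoupled decompositions]
The decomposition $(k_i,Q_i)_{i=1}^p$ is called \emph{weakly uncoupled} if it satisfies
\eqref{eq:star}.
\end{definition}

If $i<i'$ are consecutive among the indices with one and the same space $H$, then
$J(i')=J(i)\cup\{i\}$. The terms on the right of \eqref{eq:star} with $\cH_i=H$ therefore add up to
\begin{equation}\label{eq:telescope}
 \dim\sum_{\cH_j\supset H}R_j-\dim\sum_{\cH_j\supsetneq H}R_j .
\end{equation}
So the definition does not depend on the numbering, and it is not affected by merging terms with
equal kernels.

For each $i$ we fix a complement $U_i$ of $R_i\cap R(B_i)$ in $R_i$. Then
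$\dim U_i=\rank(Q_i+B_i)-\rank B_i$. Since $J(j)\subset J(i)$ for $j\in J(i)$, induction on $i$ gives
\begin{equation}\label{eq:triangular}
 R_i\subset U_i+\sum_{j\in J(i)}U_j .
\end{equation}

\begin{lemma}[Direct sums of ranges]\label{lem:ranges}
Let $H_1,\dots,H_p$ be nonzero linear spaces of scalar-valued functions on $\Omega$ such that
$H_i\subset H_j$ if and only if $\cH_i\subset\cH_j$. The following are equivalent:
\begin{itemize}
 \item[i)] The decomposition is weakly uncoupled.
 \item[ii)] The sum $U_1+\dots+U_p$ is direct.
 \item[iii)] There are subspaces $U_i'\subset R_i$ whose sum is direct and for which
 $\sum_iH_i\otimes R_i=\sum_iH_i\otimes U_i'$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:triangular} we have $\sum_iU_i=\sum_iR_i$. Thus \eqref{eq:star} reads
$\dim\sum_iU_i=\sum_i\dim U_i$, and i) and ii) are equivalent. Again by \eqref{eq:triangular},
ii) implies iii) with $U_i'=U_i$.

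Assume iii), and let $r\in R_i$ and $0\neq f\in H_i$. Evaluating $fr\in\sum_jH_j\otimes U_j'$ at a
point where $f$ does not vanish, we find $r=\sum_ju_j$ with unique $u_j\in U_j'$. Projection onto
$U_j'$ gives $fu_j\in H_j\otimes U_j'$. As $f$ was arbitrary, $u_j\ne0$ implies $H_i\subset H_j$.
Consequently, for every $H\in\{\cH_1,\dots,\cH_p\}$,
\[
 \sum_{\cH_j\supset H}R_j=\bigoplus_{\cH_j\supset H}U_j',\qquad
 \sum_{\cH_j\supsetneq H}R_j=\bigoplus_{\cH_j\supsetneq H}U_j' .
\]
So \eqref{eq:telescope} equals $\sum_{\cH_j=H}\dim U_j'$. Summing over $H$ and using
$\bigoplus_jU_j'=\sum_jR_j$ gives \eqref{eq:star}.
\end{proof}

\begin{remark}\label{rem:nested}
Uncoupled decompositions are weakly uncoupled, with $U_i=R_i$. If no $\cH_i$ contains another, the
two notions coincide. If $\cH_1\supset\dots\supset\cH_p$, the sum in \eqref{eq:star} telescopes and
\emph{every} choice of the $Q_i$ is weakly uncoupled. By the Fourier description of the spaces
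\cite[Chapter 10]{Wendland}, this covers any mixture of isotropic Gaussians and of kernels whose RKHS
on $\R^d$ is a Sobolev space $H^s(\R^d)$, restricted to any $\Omega\subset\R^d$.
\end{remark}

Suppose that the decomposition is weakly uncoupled. Let $E_j\in\R^{m\times m}$ be the projection onto
$U_j$ that annihilates the other $U_l$ and $(\sum_lR_l)^\perp$. By \eqref{eq:triangular},
\begin{equation}\label{eq:EQ}
 E_jR_i=\{0\}\quad\text{unless } j=i \text{ or } j\in J(i).
\end{equation}
For $j\in J(i)$ and finite dimensional $W$ we define
\[
 \kappa_{ij}:=\|(Q_j^+)^{1/2}E_jQ_i^{1/2}\|_2,\qquad
 \eps_{ij}(W):=\sup_{f\in\cN_i,\ \|f\|_i\le1}\|f-\Pi_jf\|_j ,
\]
where $\|\cdot\|_2$ is the spectral norm. The first number measures the coupling of the matrices.
The second measures how well interpolation with $k_j$ reproduces interpolants built from $k_i$.
Since $\eps_{ij}(W)\le c_{ij}$, we have
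\begin{equation}\label{eq:theta}
 \theta(W):=\Big(\sum_i\sum_{j\in J(i)}\kappa_{ij}^2\,\eps_{ij}(W)^2\Big)^{1/2}
 \le\Big(\sum_i\sum_{j\in J(i)}\kappa_{ij}^2\,c_{ij}^2\Big)^{1/2}=:\theta_0 .
\end{equation}
For an uncoupled decomposition all $\kappa_{ij}$ vanish, so $\theta_0=0$.

\begin{theorem}[Size of the excess]\label{thm:size}
Let the decomposition be weakly uncoupled and $\dim W<\infty$. Then
\begin{equation}\label{eq:twosided}
 \cS_W^\alpha(\lambda)^2\le\cP_W^\alpha(\lambda)^2\le\big(1+\theta(W)^2\big)\,\cS_W^\alpha(\lambda)^2
 \qquad\text{for all }\lambda\in V,\ \alpha\in\R^m .
\end{equation}
Conversely, if \eqref{eq:twosided} holds with a number $t\geq0$ in place of $\theta(W)$, then
$\theta(W)\le C_0t$, where $C_0$ does not depend on $W$.
\end{theorem}

\begin{proof}
We estimate the supremum in \eqref{eq:excess}. Let $g\in\cD_W$ with $\|g\|\le1$, and put
$f_j:=\alpha^TE_jTg$, so that $\alpha^TTg=\sum_jf_j$. By \eqref{eq:EQ},
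\[
 f_j=\beta_{jj}^Tg_j+\sum_{i:\,j\in J(i)}\beta_{ij}^Tg_i,\qquad
 \beta_{ij}:=Q_i^{1/2}E_j^T\alpha .
\]
All summands lie in $\cH_j$, and $Wf_j=0$. Hence $f_j=(\id-\Pi_j)f_j$, and $\id-\Pi_j$ annihilates
the first summand. In the remaining ones, $\beta_{ij}^Tg_i\in\cN_i$ has norm at most
$|\beta_{ij}|\,\|g_i\|_i$. Moreover $E_j=Q_j^{1/2}(Q_j^+)^{1/2}E_j$, so
$|\beta_{ij}|\le\kappa_{ij}|Q_j^{1/2}\alpha|$. It follows that
\[
 \|f_j\|_j\le|Q_j^{1/2}\alpha|\sum_{i:\,j\in J(i)}\kappa_{ij}\eps_{ij}(W)\|g_i\|_i
 \le|Q_j^{1/2}\alpha|\Big(\sum_{i:\,j\in J(i)}\kappa_{ij}^2\eps_{ij}(W)^2\Big)^{1/2}.
\]
The Cauchy--Schwarz inequality now gives
\[
 |\alpha^T\lambda(Tg)|\le\sum_j\cP_{j,W}(\lambda)\|f_j\|_j\le\theta(W)\,\cS_W^\alpha(\lambda),
\]
which proves \eqref{eq:twosided}.

For the converse, fix $i$ and $j\in J(i)$ with $\kappa_{ij}\ne0$, and choose $r\in R_i$ with
$E_jr\ne0$. After replacing $r$ by $r-E_ir\in R_i$ we have $r=\sum_{l\in J(i)}u_l$ with $u_l\in U_l$
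and $u_j\neq0$. Given $f\in\cN_i$ with $\|f\|_i\le1$, define $g\in\cE$ by
\[
 g_i:=f\,(Q_i^+)^{1/2}r,\qquad g_l:=-(\Pi_lf)\,(Q_l^+)^{1/2}u_l\quad(l\in J(i)),
\]
with all other entries zero. Then $Tg=\sum_{l\in J(i)}(f-\Pi_lf)u_l$, so $g\in\cD_W$. Since
$\|\Pi_lf\|_l\le c_{il}$, we have $\|g\|\le C_1$ with $C_1$ independent of $W$ and $f$.

For $\alpha:=E_j^Tu_j/|u_j|^2$ we get $\alpha^TTg=f-\Pi_jf$. By \eqref{eq:EQ}, $Q_l\alpha\ne0$ is
only possible if $\cH_l\subset\cH_j$, and then
$\cP_{l,W}(\lambda)\le c_{lj}\|\lambda\|_{\cH_j'}$. Hence
$\cS_W^\alpha(\lambda)\le C_2\|\lambda\|_{\cH_j'}$ with $C_2$ independent of $W$. By
\eqref{eq:excess} and the assumption,
\[
 |\lambda(f-\Pi_jf)|\le tC_1C_2\|\lambda\|_{\cH_j'}\qquad\text{for all }\lambda\in V .
\]
As $V$ is dense in $\cH_j'$, we conclude that $\eps_{ij}(W)\le tC_1C_2$. It remains to sum over the
pairs $(i,j)$.
\end{proof}

We come to the main result. Its necessity part rests on a dimension count: we add generic data one
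functional at a time and record how many degrees of freedom each step can remove.

\begin{theorem}[Characterization of the upper bound]\label{thm:main}
The following statements are equivalent:
\begin{itemize}
 \item[i)] The decomposition $(k_i,Q_i)_{i=1}^p$ is weakly uncoupled.
 \item[ii)] There is a constant $C$ such that $\cP_W^\alpha(\lambda)\le C\,\cS_W^\alpha(\lambda)$ for
 all finite dimensional $W\subset V$, all $\lambda\in V$ and all $\alpha\in\R^m$.
 \item[iii)] For every subspace $W\subset V$, $\lambda\in V$ and $\alpha\in\R^m$,
 $\cS_W^\alpha(\lambda)=0$ implies $\cP_W^\alpha(\lambda)=0$.
 \item[iv)] As a set, $\cH$ is the RKHS of a kernel with an uncoupled decomposition
 $(k_i,\tilde Q_i)_{i=1}^p$, where $\tilde Q_i\succeq0$ and $R(\tilde Q_i)\subset R_i$.
\end{itemize}
In this case ii) holds with $C^2=1+\theta_0^2$.
\end{theorem}

\begin{proof}
The equivalence of i) and iv) follows from \eqref{eq:H} and Lemma~\ref{lem:ranges} with $H_i=\cH_i$.
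Theorem~\ref{thm:size} and \eqref{eq:theta} show that i) implies ii) with the stated constant. By
\eqref{eq:inf} and the monotonicity of $\cP$ in $W$, ii) implies iii).

``iii) $\Rightarrow$ i)'' We first pass to finite dimensions. Let $F$ be spanned by one nonzero
element of each $\cH_i$ and one element of each nonempty difference $\cH_i\setminus\cH_j$. The spaces
$H_i:=\cH_i\cap F$ satisfy the assumption of Lemma~\ref{lem:ranges}. Put
\[
 d_i:=\dim H_i,\qquad N:=\max_id_i,\qquad G:=\sum_iH_i\otimes R_i\subset\cH .
\]
Let $W_0$ consist of all functionals in $V$ that vanish on $F$. Every scalar-valued function
annihilated by $W_0$ belongs to $F$. Indeed, $F$ has a Lagrange basis $(\ell_s)$ for suitable points
$(y_s)$, and $\delta_x-\sum_s\ell_s(x)\delta_{y_s}\in W_0$ for all $x$. The same basis shows that
every linear functional on $F$ is the restriction of an element of $V$.

Choose $\lambda_1,\dots,\lambda_N\in V$ such that, for each $i$, the restrictions of
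$\lambda_1,\dots,\lambda_{d_i}$ to $H_i$ are linearly independent. This is possible because each of
these finitely many conditions only excludes the zeros of a nonzero polynomial on $(F')^N$.
For $0\le t\le N$ let
\[
 W_t:=W_0+\myspan\{\lambda_1,\dots,\lambda_t\},\qquad G_t:=\{f\in G\mid W_tf=0\},\qquad
 Z_t:=\sum_{d_i>t}R_i .
\]
If $d_i\le t$, then $W_t$ annihilates no nonzero element of $\cH_i$, so $\cP_{i,W_t}=0$. Therefore
$\cS^\alpha_{W_t}=0$ for all $\alpha\perp Z_t$. By iii) also $\cP^\alpha_{W_t}=0$, which means that
all functions in $G_t$ take their values in $Z_t$. In particular $G_N=\{0\}$, and for $t<N$ the
functional $\lambda_{t+1}$ maps $G_t$ into $Z_t$ with null space $G_{t+1}$. Since $G_0=G$,
\begin{equation}\label{eq:count}
 \dim G\le\sum_{t=0}^{N-1}\dim Z_t .
\end{equation}

Now run through the indices in the order of decreasing $d_i$, and let $U_i'$ be a complement in $R_i$
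of the intersection of $R_i$ with the sum of the preceding ranges. The sum of the $U_i'$ is direct,
and $Z_t=\bigoplus_{d_i>t}U_i'$. The subspace $\bigoplus_iH_i\otimes U_i'$ of $G$ thus has dimension
\[
 \sum_id_i\dim U_i'=\sum_{t=0}^{N-1}\dim Z_t .
\]
By \eqref{eq:count} it equals $G$, and Lemma~\ref{lem:ranges} gives i).
\end{proof}

\subsection{Point data}

By Theorem~\ref{thm:main}, interpolation with a weakly uncoupled kernel on any finite set $X$ obeys
\[
 |\alpha^T(f-s_f)(x)|^2\le(1+\theta_0^2)\,\|f\|_\cH^2\sum_i\cP_{i,X}(x)^2\,\alpha^TQ_i\alpha ,
\]
and this overestimates the squared worst case error by at most the factor $1+\theta_0^2$. For many
kernels of finite smoothness the factor disappears in the limit, however the matrices are coupled.
The condition on the spectral densities below is modelled on that of Stein \cite{Stein}, and the
compactness argument is of the kind used in \cite{Stein,KB}.

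\begin{corollary}[Asymptotic equality]\label{cor:asymptotic}
Let $\Omega\subset\R^d$ be bounded and
$k_i(x,y)=\int e^{\mathrm{i}\xi^T(x-y)}\rho_i(\xi)\,d\xi$ with even, continuous, positive and
integrable $\rho_i$. Assume that each $1/\rho_i$ is polynomially bounded and that each
$\rho_i(\xi)/\rho_j(\xi)$ has a limit in $[0,\infty]$ as $|\xi|\to\infty$. Then, for any
$Q_i\succeq0$ and any finite sets $X_n\subset\Omega$ whose fill distances tend to zero,
\[
 \cP_{X_n}^\alpha(x)^2=(1+o(1))\sum_i\cP_{i,X_n}(x)^2\,\alpha^TQ_i\alpha
\]
uniformly in $x\in\Omega$ and $\alpha\in\R^m$. This applies to all Mat\'ern kernels, for which
$\rho_i(\xi)$ is a multiple of $(b_i^2+|\xi|^2)^{-s_i}$ with $b_i>0$ and $s_i>d/2$.
\end{corollary}

\begin{proof}
Number the kernels such that $\rho_i/\rho_j$ has a finite limit whenever $j<i$. These quotients are
then bounded, so $\cH_1\supset\dots\supset\cH_p$. By Remark~\ref{rem:nested} and
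Theorem~\ref{thm:size} it suffices to show $\eps_{ij}(X_n)\to0$ for $j<i$. Let $c$ be the limit of
$\rho_i/\rho_j$ and let $\iota:\cH_i\to\cH_j$ be the inclusion. Its adjoint maps the representer of
$\lambda\in V$ in $\cH_j$ to its representer in $\cH_i$.

We claim that $K:=\iota\iota^*-c\id$ is compact. Sending the representer of $\lambda$ to
$\hat\lambda(\xi):=\lambda(e^{\mathrm{i}\xi^T\cdot})$ defines an isometry $\Phi$ of $\cH_j$ into
$L_2(\rho_j\,d\xi)$, regarded as a real Hilbert space. We have $K=\Phi^*\phi\,\Phi$, where the
multiplier $\phi=\rho_i/\rho_j-c$ is bounded and vanishes at infinity. Take a smooth, compactly
supported function that equals $1$ on $\Omega$ and write it as
$\int e^{-\mathrm{i}\zeta^Tx}\psi(\zeta)\,d\zeta$ with a Schwartz function $\psi$. Then
$\hat\lambda=\psi*\hat\lambda$ for all $\lambda\in V$. For every ball $\mathbb B$,
\[
 \int_{\mathbb B}\int_{\R^d}|\psi(\xi-\eta)|^2\,\frac{\rho_j(\xi)}{\rho_j(\eta)}\,d\eta\,d\xi<\infty ,
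\]
so $u\mapsto1_{\mathbb B}(\psi*u)$ is a Hilbert--Schmidt operator on $L_2(\rho_j\,d\xi)$. Hence
$1_{\mathbb B}\Phi$ is compact. So is $\phi\,\Phi$, being the norm limit of $\phi1_{\mathbb B}\Phi$ for
growing balls, and the claim follows.

Since $k_j$ is continuous and the fill distances tend to zero, the projections $\Pi_j$ belonging to
$X_n$ converge strongly to the identity. If $c=0$, then $\iota$ is compact and
$\eps_{ij}(X_n)\le\|(\id-\Pi_j)\iota\|\to0$. If $c>0$, then $\rho_j/\rho_i$ is bounded too, and
$\iota$ is invertible. Each $f\in\cN_i$ is of the form $\iota^*w$ with $w\in\cN_j$ and
$\|w\|_j\le\|\iota^{-1}\|\|f\|_i$, and $(\id-\Pi_j)\iota f=(\id-\Pi_j)Kw$. Thus
$\eps_{ij}(X_n)\le\|\iota^{-1}\|\,\|(\id-\Pi_j)K\|\to0$.
\end{proof}

The necessity part of Theorem~\ref{thm:main} uses linear combinations of point values. For
arbitrary kernels this cannot be avoided.

\begin{example}\label{ex:diagonal}
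Let $\Omega=\N$, $m=1$, $Q_1=Q_2=1$, and let $k_1,k_2$ vanish off the diagonal. Then $\cP=\cS$ for all
point data. If the diagonal values are positive and both $k_1(x,x)/k_2(x,x)$ and its reciprocal are
unbounded, neither space contains the other, and \eqref{eq:star} fails.
\end{example}

For two standard families, however, point data already detect every violation of \eqref{eq:star}.
The first contains the counterexample of \cite{WSH}.

\begin{corollary}[Polynomial kernels]
Let $\Omega\subset\R^d$ have nonempty interior and let all $k_i$ be polynomials. If the decomposition
is not weakly uncoupled, there are a finite set $X\subset\Omega$, $x\in\Omega$ and $\alpha\in\R^m$ with
$\cS_X^\alpha(x)=0<\cP_X^\alpha(x)$.
\end{corollary}

\begin{proof}
In the proof of Theorem~\ref{thm:main} take $F=\sum_i\cH_i$ and replace $W_0$ by $\{0\}$. One can
choose $\lambda_t=\delta_{x_t}$, because the determinants that express the independence conditions are
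nonzero polynomials in $x_1,\dots,x_N$. The proof then uses iii) for point data only.
\end{proof}

The second family consists of the anisotropic Gaussians
\[
 k_A(x,y):=\exp\big(-\tfrac12(x-y)^TA(x-y)\big),\qquad A\succ0,
\]
with RKHS $\cH_A$ and power-function $\cP_{A,X}$. On $\R^d$, the squared norm $\|f\|_A^2$ is a constant
multiple of $\int|\hat f(\xi)|^2\exp(\frac12\xi^TA^{-1}\xi)\,d\xi$, see \cite[Chapter 10]{Wendland}.
The elements of $\cH_A$ are real analytic, so restriction to a set with nonempty interior is an
isometric bijection. On any such set, therefore, $\cH_A\subset\cH_{A'}$ if and only if $A\preceq A'$.

\begin{theorem}[Dichotomy for Gaussian kernels]\label{thm:gauss}
Let $k_i=k_{A_i}$ and let $x$ be an interior point of $\Omega\subset\R^d$. If the decomposition is
weakly uncoupled, then $\cP_X^\alpha(x)^2\le(1+\theta_0^2)\,\cS_X^\alpha(x)^2$ for all finite
$X\subset\Omega$ and all $\alpha$. Otherwise there are $\alpha\in\R^m$, constants $c,\gamma>0$ and sets
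$X_n\subset\Omega$ of at most $n$ points such that
\[
 \cP_{X_n}^\alpha(x)\ge c\,e^{\gamma n}\,\cS_{X_n}^\alpha(x)>0\qquad\text{for all }n\ge2p .
\]
\end{theorem}

\begin{proof}
Only the second claim remains to be shown. We construct a further Gaussian space that $\cH$ contains
in one direction, but that lies in none of the spaces $\cH_i$ contributing to $\cS^\alpha$.

After merging terms, the $A_i$ are pairwise distinct, so $J(l)=\{j\ne l\mid A_l\preceq A_j\}$. Put
$q_i(\xi):=\xi^TA_i^{-1}\xi$. By Lemma~\ref{lem:ranges} there is a relation $\sum_{j\in I}u_j=0$ with
$0\ne u_j\in U_j$ and $|I|\ge2$. Choose $\xi_0$ such that the numbers $q_j(\xi_0)$ are pairwise
distinct. Let $l\in I$ maximize $q_j(\xi_0)$ over $j\in I$, and scale $\xi_0$ such that
$q_l(\xi_0)=1$. Since $u_l\notin R(B_l)$, there is a vector $\alpha$ with
\begin{equation}\label{eq:alpha}
 \alpha^Tu_l=1,\qquad Q_j\alpha=0\quad\text{for all }j\in J(l).
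\end{equation}

Let $b(\xi):=\xi^TA_l^{-1}\xi_0$. By the Cauchy--Schwarz inequality $b^2\le q_l$, with equality only
on the line through $\xi_0$. We can therefore choose $\tau,\eta\in(0,1)$ such that
\[
 q_j\le(1-\eta)q_l\quad\text{on the double cone }\Gamma:=\{b^2\ge\tau q_l\},\qquad
 j\in I\setminus\{l\}.
\]
For $0<t\le\eta$ consider the quadratic form $q:=q_l+t(\tau q_l-b^2)$. It satisfies $q\ge(1-t)q_l$,
so $q(\xi)=\xi^TA^{-1}\xi$ for some $A\succ0$, and
\begin{equation}\label{eq:cone}
 q\ge q_l\ \text{ outside }\Gamma,\qquad q\ge q_j\ \text{ on }\Gamma\quad(j\in I\setminus\{l\}).
\end{equation}
From $q(\xi_0)<q_l(\xi_0)$ we get $A\not\preceq A_l$. For $i\notin J(l)\cup\{l\}$ we have
$A_l\not\preceq A_i$, and $A\to A_l$ as $t\to0$. We fix $t$ so small that
\begin{equation}\label{eq:notbelow}
 A\not\preceq A_i\qquad\text{for all }i\notin J(l).
\end{equation}

Split $f\in\cH_A$ as $f=f'+f''$, where $f''$ has the Fourier transform $1_\Gamma\hat f$. Both parts are
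real, since $\Gamma=-\Gamma$. By \eqref{eq:cone}, the norms $\|f'\|_l$ and $\|f''\|_j$,
$j\in I\setminus\{l\}$, are bounded by a constant times $\|f\|_A$. Hence, by \eqref{eq:H},
\[
 fu_l=f'u_l-\sum_{j\in I\setminus\{l\}}f''u_j\in\cH,\qquad\|fu_l\|_\cH\le C\|f\|_A .
\]
If $f$ vanishes on $X$, so does $fu_l$. Together with \eqref{eq:alpha} this yields, for every finite $X$,
\[
 \cP_X^\alpha(x)\ge C^{-1}\cP_{A,X}(x),\qquad
 \cS_X^\alpha(x)\le C'\max_{i\notin J(l)}\cP_{A_i,X}(x).
\]
By \eqref{eq:notbelow}, the lemma in the appendix applies to $A$ and the $A_i$ with $i\notin J(l)$.
With $N=\lfloor n/(2p)\rfloor$ it provides sets $X_n\not\ni x$ for which the ratio grows
exponentially. Finally $\cS_{X_n}^\alpha(x)>0$, because $k_l$ is strictly positive definite and
$\alpha^Tu_l=1$ forces $\alpha^TQ_l\alpha>0$.
\end{proof}

\begin{remark}[Optimality for point data]
Every pattern of inclusions occurs among Gaussians. Given $\cH_1,\dots,\cH_p$, let
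$A_i\in\R^{p\times p}$ be diagonal, with $s$-th entry $2$ if $\cH_s\subset\cH_i$ and $1$ otherwise.
Then $A_i\preceq A_j$ if and only if $\cH_i\subset\cH_j$. By Theorem~\ref{thm:gauss},
\eqref{eq:star} is thus the weakest condition on the matrices and the inclusions that guarantees
$\cP\le C\cS$ for point data. In particular, the bound holds for all choices of the scalar-valued
kernels only if the matrices are uncoupled.
\end{remark}

\subsection{Additional centers for arbitrary separable kernels}

When \eqref{eq:star} fails, an upper bound can be restored by enlarging the set of centers. We use
the following theorem of Neumayer and Ullrich \cite[Theorem 2.1]{NU}. Let $\cK$ be a nonempty bounded
subset of a Hilbert space whose elements have distance at most $1$ from a subspace of dimension at most
$N$. Then, for all integers $M\ge N\ge1$ and all $t>0$, there are at most $M$ elements of $\cK$ whose
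span has distance at most $\frac{M+1}{M+1-N}+t$ from every element of $\cK$.

\begin{theorem}[Upper bound with additional centers]\label{thm:extra}
Let the $k_i$ be bounded and let the $Q_i\succeq0$ be arbitrary, with rank defect $\nu$. Let
$X\subset\Omega$ have $n$ points, let $M\ge\nu n$ be an integer and let $\eta>0$. Then there is a set
$Y\subset\Omega$ of at most $M$ points such that
\[
 \cP^\alpha_{X\cup Y}(x)\le\frac{M+1}{M+1-\nu n}\,\cS_X^\alpha(x)+\eta|\alpha|
 \qquad\text{for all }x\in\Omega,\ \alpha\in\R^m .
\]
\end{theorem}

\begin{proof}
If $\nu n=0$, Lemma~\ref{lem:excess} allows $Y=\emptyset$. Otherwise let $L$ be the fraction in the
statement, and let $w_{x,\alpha}\in\cE_X$ represent $g\mapsto\alpha^T(Tg)(x)$. For $t>0$ the set
\[
 \cK:=\big\{w_{x,\alpha}/(\cS_X^\alpha(x)+t)\ \big|\ x\in\Omega,\ |\alpha|=1\big\}
\]
is bounded. By Lemma~\ref{lem:excess}, its elements have distance at most $1$ from $\cD_X$, and
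$\dim\cD_X\le\nu n$. Select at most $M$ elements of $\cK$ by the quoted theorem, and let $Y$ consist of
the corresponding points. Every $g\in\cE_{X\cup Y}$ is orthogonal to the selected elements. Hence
$\cP^\alpha_{X\cup Y}(x)\le(L+t)(\cS_X^\alpha(x)+t)$ for $|\alpha|=1$. As $\cS_X^\alpha(x)$ is bounded
for $|\alpha|=1$, the claim follows for small $t$.
\end{proof}

The threshold $\nu n$ cannot be lowered in general. Let $\Omega=[1,2]$, $m=1$ and $Q_i=1$, so that
$\nu=p-1$, and let $k_i(x,y)=\sum_{s=(i-1)n}^{in-1}(xy)^s$. Then $\cS_X=0$ for every set of $n$ points,
while $\dim\cH=pn$. If $|Y|<\nu n$, some function of norm one in $\cH$ vanishes on $X\cup Y$. By the
equivalence of norms on $\cH$, $\sup_x\cP^1_{X\cup Y}(x)$ is then bounded away from zero, uniformly in $Y$.

\section{Examples}\label{sec:examples}

\subsection{Example 1}

The second numerical experiment of \cite{WSH} uses $\Omega=[-1,1]^2$ and $m=4$. In our numbering its
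kernels are $k_i(x,y)=e^{-(4-i)|x-y|^2}$, $i=1,2,3$, and its matrices are
\[
 Q_1=vv^T,\qquad Q_2=e_1e_1^T+e_2e_2^T+vv^T,\qquad Q_3=ww^T,
\]
with $v=(0,0,1,-1)^T$ and $w=(1,1,-1,-1)^T$. The ranks add up to $5$, so this decomposition is coupled,
and by Corollary~\ref{cor:equality} the identity $\cP=\cS$ fails. The spaces are nested, and we may
take $U_1=\R v$, $U_2=\myspan\{e_1,e_2\}$ and $U_3=\R w$. Then $E_1Q_2E_1^T=Q_1$, so $\kappa_{21}=1$,
while $\kappa_{31}=\kappa_{32}=0$. The spectral densities satisfy $\rho_2\le\frac32\rho_1$, whence
$c_{21}^2\le\frac32$. For every finite set of centers we obtain
\[
 \cS_X^\alpha(x)^2\le\cP_X^\alpha(x)^2\le\tfrac52\,\cS_X^\alpha(x)^2 .
\]

\subsection{Example 2}

Consider two outputs with individual parts $k_a,k_b$ and a shared part $k_c$:
\[
 k=k_a\begin{pmatrix}1&0\\0&0\end{pmatrix}+k_b\begin{pmatrix}0&0\\0&1\end{pmatrix}
 +k_c\begin{pmatrix}1&1\\1&1\end{pmatrix}.
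\]
The ranges are three distinct lines in $\R^2$. The $i$-th term on the right of \eqref{eq:star} is thus
$0$ if $|J(i)|=2$ and $1$ otherwise. So the decomposition is weakly uncoupled exactly if one of the
three spaces is contained in both of the others. Those two need not be comparable. For Gaussians, the
ratio $\cP/\cS$ is bounded if one of the three shape matrices lies below the other two in the order
$\preceq$, and in all other cases it grows exponentially along suitable point sets. Since $\nu=1$,
Theorem~\ref{thm:extra} gives $\cP^\alpha_{X\cup Y}\le2\cS_X^\alpha+\eta|\alpha|$ with $|Y|\le2|X|$ in
either case.

\section{Conclusion}\label{sec:conclusion}

The power-function of a separable kernel is uniformly comparable to the weighted sum of the scalar
power-functions, over all data in $V$, exactly when the rank equation \eqref{eq:star} holds. This
carries the error analysis of \cite{WSH} over to arbitrarily coupled sums of Sobolev kernels and
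isotropic Gaussians, and for Mat\'ern kernels nothing is lost asymptotically. For point data the
criterion remains necessary for polynomial and Gaussian kernels, though not for all kernels, as
Example~\ref{ex:diagonal} shows. We leave open for which other families point data suffice to detect
its failure.

\appendix
\section*{Appendix}

\begin{lemma*}[Separation of Gaussian power-functions]
Let $A,A_1,\dots,A_s\succ0$ with $A\not\preceq A_i$ for all $i$, and let $x$ be an interior point of
$\Omega\subset\R^d$. There is a number $a\in(0,1)$ such that for every $N\ge1$ some set
$X\subset\Omega\setminus\{x\}$ of at most $2sN$ points satisfies
\[
 \max_i\cP_{A_i,X}(x)\le e^2\,(N+1)^{(d-1)/2}\,a^N\,\cP_{A,X}(x).
\]
\end{lemma*}

\begin{proof}
After an affine change of variables, $x=0$ and $A$ is the identity matrix. Choose unit vectors $z_i$
with $a_i:=z_i^TA_iz_i<1$ and put $a:=\max_ia_i$. Take radii $0<r_1<\dots<r_N\le1$ so small that
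\[
 X:=\{\pm r_tz_i\mid 1\le t\le N,\ 1\le i\le s\}\subset\Omega ,
\]
and let $w:=\prod_tr_t^2$. We use the power series description of Gaussian spaces \cite{SHS}: in the
RKHS of $e^{-c|y-y'|^2/2}$, the function $e^{-c|y|^2/2}\sum_\beta F_\beta y^\beta$ has squared norm
$\sum_\beta\beta!\,c^{-|\beta|}F_\beta^2$, and every element has this form.

For a lower bound on $\cP_{A,X}(0)$ consider $f(y):=e^{-|y|^2/2}\prod_t(|y|^2-r_t^2)$. It vanishes on
$X$, and $|f(0)|=w$. The norm $b_n$ of $e^{-|y|^2/2}|y|^{2n}$ satisfies
\[
 b_n^2=\Delta^n|y|^{2n}=\prod_{t=1}^n2t(2t+d-2).
\]
In particular $b_n\ge nb_{n-1}$, and so $\|f\|_A\le\sum_{n=0}^N\binom Nn b_{N-n}\le e\,b_N$. Moreover,
\[
 \frac{b_N^2}{(2N)!}=\prod_{t=1}^N\Big(1+\frac{d-1}{2t-1}\Big)
 \le\prod_{t=1}^N\Big(1+\frac1t\Big)^{d-1}=(N+1)^{d-1}.
\]
It follows that
\begin{equation}\label{eq:lower}
 \cP_{A,X}(0)\ge\frac{w}{e\,(N+1)^{(d-1)/2}\sqrt{(2N)!}} .
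\end{equation}

Now let $h\in\cH_{A_i}$ have norm at most one and vanish on $X$. Its restriction to the line $\R z_i$
lies in the unit ball of the univariate Gaussian space with $c=a_i$. Hence
$e^{a_i\sigma^2/2}h(\sigma z_i)=\sum_nF_n\sigma^n$ with $|F_n|\le a^{n/2}/\sqrt{n!}$. The entire
function $\psi(u):=\sum_nF_{2n}u^n$ vanishes at $r_1^2,\dots,r_N^2$, and $\psi(0)=h(0)$. The remainder
formula for polynomial interpolation gives
\[
 |h(0)|\le\frac{w}{N!}\max_{[0,1]}|\psi^{(N)}|
 \le w\sum_{n\ge0}\binom{N+n}{n}\frac{a^{N+n}}{\sqrt{(2N+2n)!}}
 \le\frac{e\,w\,a^N}{\sqrt{(2N)!}} ,
\]
where the last step uses $(2N+2n)!\ge(2N)!\,\big((N+n)!/N!\big)^2$. This bounds $\cP_{A_i,X}(0)$, and
comparison with \eqref{eq:lower} proves the lemma.
\end{proof}

\end{document}
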